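# Discoveries That Go Beyond Empirical Laws Can Require Any Hyperarithmetic Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osherson, Stob and Weinstein gave a machine that, whenever any scientist can, converges in every model of a first-order theory to a truth not implied by the theory and the existential facts. We determine what happens when more novelty is demanded. If the discovery must not follow from the theory and the true ∃∀ sentences, or the true ∀∃ sentences, no consistent theory admits success. If it must not follow from the theory and the true universal sentences, success is sometimes possible, but no machine is universal. Indeed, in a fixed finite language, for each computable ordinal α there is a one-axiom theory on which success takes exactly the αth Turing jump. Conversely, every solvable, recursively enumerable problem has a hyperarithmetic solution. We also show that under the original criterion, solvability for one-axiom theories is Π¹₁-complete.

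**Keywords.** Inductive inference, first-order logic, universal methods, hyperarithmetic hierarchy

## 1. Introduction

This paper determines how much novelty can be demanded of a universal method of inquiry. The setting is that of Osherson, Stob and Weinstein (1992), hereafter OSW. A scientist knows a theory T and observes the basic facts about an unknown model of T. The task is to settle on a true sentence that does not follow from T and those facts. OSW construct one machine that, given T, succeeds whenever any scientist can.

Their standard of novelty can be met by a plain empirical law, such as "all ravens are black." Requiring a complicated syntactic form does not raise the standard, since a law has complicated consequences. One might hope instead for a discovery that would be news even to someone who knew every true law. We therefore introduce a class Γ of sentences as a parameter, and make the following demand.

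(1) Settle on a true sentence that does not follow from T together with the true members of Γ.

For recursively enumerable (r.e.) T and Γ, the situation is as follows.

| Γ | What it takes to meet (1) |
|---|---|
| The existential sentences | One machine handles every solvable case (OSW). |
| The universal sentences, or any class between these and the detectable sentences | Hyperarithmetic scientists handle every solvable case. Each hyperarithmetic set is needed for some one-axiom T. |
| Any class containing all ∃∀ sentences or all ∀∃ sentences | No scientist succeeds, if T is consistent. |

Thus OSW's theorem extends to no further level of the quantifier hierarchy, except vacuously.

The lower bound in the middle row is our main result. In a fixed finite language, we convert any computable tree into a single axiom. An oracle permits success on this axiom exactly when it computes a function dominating every path through the tree. Growth rate is the only obstacle, for we also give a machine that solves any solvable problem when supplied with a sufficiently fast-growing function.

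Oracles for inductive inference have been measured before. Identifying all total computable functions takes exactly a high oracle (Adleman & Blum, 1991). For learning structures up to isomorphism, ∅″ suffices for learnable, uniformly enumerable families of equivalence structures (Fokina, Kötzing & San Mauro, 2019), and ∅′ for learnable finite families of computable structures (Bazhenov & San Mauro, 2021). Computable learners suffice in neither case. Closest to our results, Rossegger, Slaman and Steifer (2024) use the separation theorem of Louveau (1980) to obtain hyperarithmetic learners for learnable Δ¹₁ equivalence relations. They also prove that learnability is Π¹₁-complete in the Borel codes.

Our hyperarithmetic upper bound is another application of Louveau's method. The new work lies in the lower bounds. These must accommodate all models of a first-order sentence, nonstandard ones included, and must defeat a scientist who may announce any sentence at all.

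Section 2 sets out the paradigm and Section 3 describes the machine. Section 4 states the theorems on novelty. Section 5 takes up OSW's question of assessing feasibility under their own criterion. Proofs occupy Section 6, and Section 7 concludes.

## 2. A paradigm with adjustable novelty

### 2.1. Preliminaries

Let ℒ be a recursively presented first-order language with identity, and ℒ_sen its set of sentences. Structures are countable. We write Σ₁, Π₁, Σ₂ and Π₂ for the existential, universal, ∃∀ and ∀∃ sentences. Th_Γ(𝒮) is the set of members of Γ true in 𝒮.

Det(T) is the set of sentences θ such that θ and ¬θ are each equivalent over T to a Σ₂ sentence. These are the *detectable* sentences, whose truth-values can be found in the limit in all models of T (Osherson, Stob & Weinstein, 1991). Det(T) contains all Boolean combinations of existential sentences, and is r.e. if T is.

N is the set of natural numbers. A function g *dominates* f if g(i) ≥ f(i) for all but finitely many i. A *tree* is a nonempty set of finite sequences over N, closed under initial segments. Paths are infinite.

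### 2.2. Scientists and success

The following notions are those of OSW. A *basic* formula is an atomic formula or its negation, and SEQ is the set of finite sequences of basic formulas. The conjunction of σ ∈ SEQ is ⋀σ. Let h map the variables onto the universe of 𝒮. An *environment for 𝒮 via h* is an infinite sequence listing exactly the basic formulas true in 𝒮 under h. A *scientist* is a partial function Ψ from SEQ to ℒ_sen. It *converges* to θ on an environment if its value is θ on all sufficiently long initial segments. It is *A-computable* if it is partial recursive in the oracle A.

(2) DEFINITION: A *problem* is a triple (T, **P**, Γ) of sets of sentences, each given by an enumeration. It is *effective* if the enumerations are computable. A sentence θ is *acceptable* in a model 𝒮 of T if

- (a) 𝒮 ⊨ θ,
- (b) θ ∈ **P**, and
- (c) T ∪ Th_Γ(𝒮) ⊭ θ.

A scientist *solves* the problem if, on every environment for every model 𝒮 of T, it converges to a sentence acceptable in 𝒮.

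Solving (T, **P**, Σ₁) is what OSW call **P**-*extending* T. A solution remains a solution when **P** is enlarged or Γ is reduced.

### 2.3. An example

(3) EXAMPLE: Let T describe the dense linear orders with at least two points and at least one endpoint. A scientist can run through the claims "xᵢ is first" and "xᵢ is last," announcing the existential closure of the earliest claim not yet refuted. This solves (T, ℒ_sen, Det(T)). Indeed, every Σ₂ sentence true in a model with one endpoint is true in the model with two, so all three models agree on Det(T).

## 3. A method with a growth oracle

We describe a machine M\*. Its oracles are a problem (T, **P**, Γ) and a function g: N → N. The function limits how far M\* will look for a reason to retain a hypothesis.

(4) DEFINITION: The *obligations* of θ are θ itself and all sentences ¬γ, where γ is a finite, possibly empty, conjunction of members of Γ and T ⊨ γ → θ. Using the oracles, list them as o(θ,0), o(θ,1), …. A *warrant* for (θ,i) consists of a universal formula φ and a derivation of φ → o(θ,i) from T.

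Warrants are coded by numbers. A code records where the axioms used occur in the enumeration of T, so warrants can be recognized from the oracles. By compactness, θ ∈ **P** is acceptable in a model of T exactly when all its obligations hold there.

(5) DEFINITION: A *candidate* is a triple (θ,u,k), where θ ∈ **P**, u is a finite map from variables to variables, and k ∈ N. For each i, consider the warrants for (θ,i) whose codes are at most g(i)+k and whose formulas have all their free variables in the domain of u. The candidate is *cancelled* by σ if, for some i, the formula φ of every such warrant satisfies ⋀σ ⊨ ¬φᵘ. Here φᵘ results from substituting u(x) for each free variable x.

Cancellation is r.e. in the oracles. On data of length n, M\* enumerates it for n steps. It announces the sentence of the first candidate not found to be cancelled by an initial segment of the data.

## 4. The cost of novelty

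The lower bounds use a fixed language ℒ\* with eight relation symbols, specified in Section 6.5.

(6) THEOREM: For every computable tree R there is a consistent theory T_R, consisting of one sentence of ℒ\*, with the following property. Whenever Π₁ ⊆ Γ ⊆ Det(T_R), these conditions on an oracle A are equivalent:

- (a) some A-computable scientist solves (T_R, ℒ_sen, Γ);
- (b) some total A-computable function dominates every path through R.

The equivalence persists if ℒ_sen is replaced by any set containing three fixed sentences.

(7) COROLLARY: For each computable ordinal α there is an R for which (6a) holds exactly when A computes ∅^(α). There is also an R for which (6a) holds exactly when A is high, that is, when A′ computes ∅″.

*Proof.* The set ∅^(α) is Turing equivalent to the unique path z through some computable tree (see Jockusch & McLaughlin, 1969; Sacks, 1990, Chapter II). A function dominating z bounds it everywhere after a finite change. The part of the tree below this bound is finitely branching and has one path. By König's lemma, the bound computes z. Conversely, z dominates itself.

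For the second claim, use the tree whose paths consist of an index of a total computable function followed by codes for its successive values and running times. Dominating all these paths amounts to dominating all total computable functions. Exactly the high oracles can do so (Martin, 1966). ∎

Every hyperarithmetic set is computable from some ∅^(α), so we obtain the following.

(8) COROLLARY: Take Γ to be Π₁, Σ₁ ∪ Π₁, or Det(T). No machine, given the problem as an oracle, solves every solvable problem (T, ℒ_sen, Γ) in which T is one sentence of ℒ\*. A fixed hyperarithmetic oracle does not help.

The next theorem shows that this bound is exact. It holds in every language.

(9) THEOREM:

- (a) Every solvable effective problem is solved by a hyperarithmetic scientist.
- (b) Suppose that an A-computable scientist solves a problem, effective or not. Then there is a function f, computable from A and the problem, such that M\* solves the problem whenever g dominates f.

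(10) COROLLARY: An oracle computes a solution to every solvable effective problem in ℒ\* if and only if it computes every hyperarithmetic set. If g dominates every hyperarithmetic function, then M\* with oracle g solves every solvable effective problem.

One level higher, no oracle is of any use.

(11) THEOREM: If T is consistent and Γ includes Σ₂ or Π₂, then no scientist solves (T, **P**, Γ).

## 5. Assessing feasibility

OSW close by asking for means by which a database could judge, from its axioms, whether an inquiry is sure to succeed. For truth detection there is a simple answer. Since Det(T) is r.e. for r.e. T, feasibility can always be established by a first-order proof. For extension, our construction shows that no such test exists, even under OSW's own standard of novelty.

(12) THEOREM: The set of sentences τ of ℒ\* such that ({τ}, ℒ_sen, Σ₁) is solvable is Π¹₁-complete under many-one reductions.

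So although OSW's machine succeeds on all these axioms, no hyperarithmetic test recognizes them.

## 6. Proofs

### 6.1. Certificates and locking

An environment *passes* W ⊆ SEQ if none of its initial segments lies in W. A *certificate* for a problem is a pair (W,θ) such that θ is acceptable in every model of T that has an environment passing W. A family of certificates is *adequate* if every environment for a model of T passes one of them.

(13) LEMMA: A solvable problem has a countable adequate family of certificates. Conversely, suppose that (W_j,θ_j), j ∈ N, is adequate, with W_j uniformly r.e. in A and θ_j computable from A. Then an A-computable scientist solves the problem.

*Proof.* Given a solution Ψ, pair each θ, for each n, with the set of σ of length at least n on which Ψ is defined and differs from θ. These pairs form an adequate family.

For the converse, on data of length n announce θ_j for the least j ≤ n such that no initial segment of the data enters W_j within n steps. Announce θ₀ if there is none. This converges to θ_j for the least j such that the environment passes W_j. ∎

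The next lemma is a first-order form of the locking argument of Blum and Blum (1975); compare Osherson, Stob and Weinstein (1991). Given Ψ, let Λ(σ,θ) consist of ⋀σ and all formulas ∀ȳ ¬⋀σ′ such that σ′ extends σ and Ψ(σ′) is defined and differs from θ. Here ȳ lists the variables of σ′ not in σ. All members of Λ(σ,θ) are universal formulas.

(14) LEMMA: Let Ψ solve (T, **P**, Γ), and let 𝒮 ⊨ T.

- (a) If some assignment satisfies Λ(σ,θ) in 𝒮, then θ is acceptable in 𝒮.
- (b) For some σ and θ, some assignment satisfies Λ(σ,θ) in 𝒮.
- (c) Some sentence acceptable in 𝒮 follows from T and a Σ₂ sentence true in 𝒮.

*Proof.* (a) Keep the values of the variables of σ, and extend σ to an environment for 𝒮. From σ onward, Ψ takes no value other than θ. Since Ψ converges to an acceptable sentence, that sentence is θ.

(b) Suppose not. List the sentences as θ₀, θ₁, …, each infinitely often. We build increasing sequences σᵢ, with increasing assignments to their variables that satisfy them in 𝒮.

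Since Λ(σᵢ,θᵢ) fails, the sequence and its assignment can be extended so that Ψ takes a value other than θᵢ. Next append formulas x = x, assigning values so that the ith variable has a value and the ith element of 𝒮, if any, has a name. Finally append the true formulas among the first i basic formulas, omitting those with unassigned variables. This gives σᵢ₊₁. The union is an environment for 𝒮 on which Ψ converges to nothing, a contradiction.

(c) Take σ and θ from (b). By (a) and the Löwenheim–Skolem theorem, T ∪ Λ(σ,θ) ⊨ θ. A finite part of Λ(σ,θ) suffices, and the existential closure of its conjunction is the required sentence. ∎

### 6.2. Proofs of Theorems (11) and (9b)

For (11), the case Γ ⊇ Σ₂ is immediate from (14c). Suppose that Γ ⊇ Π₂. Choose a maximal set Δ of Π₂ sentences consistent with T, and let 𝒮 ⊨ T ∪ Δ. If ψ ∈ Σ₂ is true in 𝒮, then its negation is not in Δ, so T ∪ Δ ⊨ ψ by maximality. Again (14c) rules out a solution. ∎

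For (9b), let e be an environment for a model 𝒮 of T via h. As h is onto, a universal formula is false under h exactly when some initial segment of e implies its negation. Suppose that (θ,u,k) is never cancelled on e. For each i only finitely many warrants are under consideration, so one of them has φᵘ true. Hence all obligations of θ hold, and θ is acceptable. It remains to ensure that some candidate is never cancelled.

Let Ψ be an A-computable solution. By (14a), T ∪ Λ(σ,θ) ⊨ o(θ,i) for all σ, θ and i. So there is a warrant for (θ,i) whose formula is a prenex form of a finite conjunction from Λ(σ,θ). We can find one by search, using A and the problem. Call its code w(σ,θ,i), and let f(i) be the maximum of w(σ,θ,i) over the first i+1 pairs (σ,θ).

Let g dominate f. Take σ, θ and a satisfying assignment from (14b). Choose u so that h∘u is this assignment on the variables of σ. Choose k so that w(σ,θ,i) ≤ g(i)+k for all i. Then (θ,u,k) is never cancelled. ∎

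### 6.3. Proof of Theorem (9a)

Regard environments as points of Baire space. We use three standard facts (see Sacks, 1990; Harrington, Kechris & Louveau, 1990).

(15) FACTS:

- (a) The hyperarithmetic subsets of SEQ can be indexed as W_c, with c ranging over a Π¹₁ set of codes. On this set, both membership and nonmembership in W_c are Π¹₁.
- (b) Let E be a Σ¹₁ set of points, and let G ⊆ N and the relation Q be Π¹₁. If each e ∈ E has some n ∈ G with Q(e,n), then the same holds for some hyperarithmetic subset of G.
- (c) If countably many closed sets cover a nonempty Σ¹₁ set K, then one of them includes a nonempty Σ¹₁ subset of K.

Fact (b) combines Π¹₁ number uniformization with Σ¹₁ separation. Fact (c) is the Baire category theorem for the Gandy–Harrington topology.

Fix an effective problem. Let E be the set of environments for models of T. Let E_θ be the set of environments for models of T in which θ is unacceptable. These sets are uniformly Σ¹₁, since acceptability is arithmetical in the satisfaction relation of the model. A pair (W,θ) is a certificate exactly when no member of E_θ passes W.

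Consequently the set G of pairs (c,θ) for which (W_c,θ) is a certificate is Π¹₁. Let K be the Σ¹₁ set of members of E that pass none of these certificates.

Suppose that the problem is solvable and K is nonempty. By (13) and (15c), there are a certificate (W,θ) and a nonempty Σ¹₁ set K′ ⊆ K whose members all pass W. The finite sequences that no member of K′ extends form a Π¹₁ set including W. So every member of E_θ has an initial segment in this set. By (15b), some hyperarithmetic subset W′ has the same property. Then (W′,θ) is a hyperarithmetic certificate passed by all of K′, contrary to the definition of K.

Thus solvability implies that K is empty. If K is empty, (15b) gives an adequate family indexed by a hyperarithmetic subset of G. Lemma (13) then gives a hyperarithmetic solution. ∎

We have also shown that an effective problem is solvable exactly when K is empty. This is a Π¹₁ condition on the indices of the problem.

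### 6.4. Hiding a predicate

Both lower bounds rest on a way of adding a predicate Y that existential sentences cannot see.

Let ℬ be a structure in a finite relational language, and let Y be a subset of it. Form 𝒮(ℬ,Y) by adding, over each b ∈ ℬ, a *fibre* of points (b,q). Here q ranges over the nonnegative rationals if b ∈ Y, and over the positive rationals otherwise. A new relation Over links (b,q) to b, and a new relation ≺ orders each fibre by q. The relations of the *base* ℬ are unchanged.

One sentence axiomatizes the countable structures of this form, up to isomorphism, since the fibres are just the nonempty countable dense orders with no last point. We write Y(b) for the formula "the fibre over b has a first point." The *support* of a tuple consists of its base elements and the elements beneath its fibre points.

(16) LEMMA: Let ā be a tuple in 𝒮(ℬ,Y) with support D, and let j map D into ℬ′. Assume that

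- (a) every finite substructure of ℬ′ including j(D) has an embedding into ℬ that sends j(b) to b for each b ∈ D;
- (b) j(b) ∈ Y′ whenever (b,0) occurs in ā.

Put j(b,q) = (j(b),q). Then every universal formula true of ā in 𝒮(ℬ,Y) is true of j(ā) in 𝒮(ℬ′,Y′).

*Proof.* By (b), j(ā) lies in 𝒮(ℬ′,Y′). Take a finite substructure containing it and containing its own support. Embed the base part by a map i given by (a). Send (c,q) to (i(c),q) whenever the latter exists. Otherwise q = 0, and we send (c,0) to (i(c),ε), where ε > 0 is below every positive rational involved. This embedding sends j(ā) to ā. So a counterexample to the formula at j(ā) would yield one at ā. ∎

Taking ℬ′ = ℬ gives two consequences. First, the existential theory of 𝒮(ℬ,Y) does not depend on Y. Second, if Y ⊆ Y′, then every Σ₂ sentence true in 𝒮(ℬ,Y) is true in 𝒮(ℬ,Y′). If both are models of T, they therefore agree on Det(T).

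### 6.5. Proof of Theorem (6)

**The axiom.** The base language has unary symbols Num and X, binary symbols < and Tok, and ternary symbols for addition and multiplication. Adding Over and ≺ gives ℒ\*.

Let PA⁻ be the finitely axiomatized theory of nonnegative parts of discretely ordered rings (Kaye, 1991), written relationally. Its models have N as an initial segment, and it represents every computable relation. For k ≥ 1, a quantifier-free formula says that x₀, …, x_k are 0, …, k. So an embedding defined on 0, …, k fixes these numbers.

Code finite sequences effectively by numbers ≥ 3, so that each code exceeds the entries of the sequence and the codes of its proper initial segments. Identify sequences with their codes. If n ∈ R, let I(n) be the set of initial segments of n, including n. Define I(z) similarly for a path z. Let ι(v,u) represent the relation "u ∈ R and v ∈ I(u)."

(17) T_R says that the structure has the form 𝒮(ℬ,Y), and that:

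- (a) The base consists of *numbers*, which satisfy Num and form a model of PA⁻, and *tokens*. The arithmetical relations and X hold only of numbers. Tok is an injection from the tokens into the numbers.
- (b) If the number u has no token, then ι(u,u), and X(v) ↔ ι(v,u) for all numbers v.
- (c) Y(3), and Y(u) → Y(u+1) for all numbers u ≥ 3.
- (d) Y(0) ∨ Y(1).
- (e) If some number in Y has no token, then Y(0) ∧ (Y(1) ∨ Y(2)).

The standard numbers, with all tokens and Y = N, give a model. The three fixed sentences of the theorem are Y(0), Y(1) and Y(2).

The idea is that Y(0) is news only if no standard token is missing, and a token can be missing only where X stops climbing the tree. When X appears to have stopped and the token has not appeared, the scientist must eventually retract. Along a path it must not retract forever. The length of its wait will therefore bound the path.

Call a base *full* if every standard number has a token, and put X₀ = X ∩ N.

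(18) LEMMA: Let 𝒮(ℬ,Y) ⊨ T_R.

- (a) If n ∈ N has no token, then n ∈ R and X₀ = I(n). Moreover, Y(0) and Y(1) ∨ Y(2) hold.
- (b) For the problem (T_R, ℒ_sen, Det(T_R)), each of Y(1) and Y(2) is acceptable if true. If ℬ is full, the same holds of Y(0).

*Proof.* Part (a) follows from (17b), (17c) and (17e).

For (b), note that 𝒮(ℬ, Y ∩ N) and 𝒮(ℬ,N) are models of T_R. Since Y ∩ N is included in both Y and N, the remarks after (16) show that 𝒮(ℬ,Y) agrees with 𝒮(ℬ,N) on Det(T_R). Hence all models with base ℬ agree on Det(T_R). Now 𝒮(ℬ, N∖{i}) falsifies Y(i). It is a model for i = 1, 2, and also for i = 0 when ℬ is full. ∎

**From domination to success.** Let the A-computable function g dominate every path through R. For k ≥ 2, consider these conditions:

- (i) X₀ ⊆ [0,k].
- (ii) X₀ ∩ [0,k] is nonempty and is not I(n) for any n ∈ R.
- (iii) For every l, X₀ contains a sequence of length l whose ith entry is at most g(i)+k for all i < l.

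Each excludes X₀ = I(n) for every n ∈ R above k. For (i), this is because n ∈ I(n). For (ii), it is because a nonempty set I(n) ∩ [0,k] has the form I(n′). For (iii), it is because I(n) is finite.

Every X₀ satisfies one of the conditions for some k. For if (i) and (ii) fail for all k, then X₀ = I(z) for a path z, and (iii) holds for large k.

Now consider two kinds of claims about an environment, one claim for each choice of the variables and parameters mentioned.

- Certain variables name 0, 1, 2 and the first point over i, where i is 1 or 2. The associated hypothesis is Y(i).
- Certain variables name 0, …, k, tokens for all these numbers, and the first point over 0; and a specified one of (i)–(iii) holds for k. The associated hypothesis is Y(0).

The assertions about variables are universal formulas, and X₀ is uniformly computable from any environment for a model. So a false claim is refuted by a finite initial segment, in a manner r.e. in g. A true claim of the second kind implies, by (18a), that the base is full. By (18b), all the claims therefore define certificates.

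These certificates are adequate. If Y(1) or Y(2) holds, some claim of the first kind is true. Otherwise Y(0) holds by (17d) and the base is full by (18a), so some claim of the second kind is true. Lemma (13) gives an A-computable solution for Γ = Det(T_R), and hence for every smaller Γ.

**From success to domination.** Let Ψ be an A-computable solution. We may assume that **P** = ℒ_sen and Γ = Π₁. We use two kinds of models. In both, the numbers are standard and the token of m, if present, is a fixed object t_m.

- For n ∈ R, the base ℬ_n has X = I(n) and every token except t_n. Put 𝒰_n = 𝒮(ℬ_n, N).
- For a path z, the base ℬ_z has X = I(z) and every token. Put 𝒰_z = 𝒮(ℬ_z, N∖{1,2}).

The universe specified for 𝒰_z does not depend on z. Call it Ω. A *position* is a triple p = (σ,θ,ā), where ā assigns elements of Ω to the variables of σ. It *fits* n ∈ R if ā lies in 𝒰_n and satisfies σ there. Fitting is decidable.

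(19) LEMMA: If (σ,θ,ā) fits n, then ā does not satisfy Λ(σ,θ) in 𝒰_n.

*Proof.* Suppose that it does. By (14a), θ is acceptable in 𝒰_n. We obtain a contradiction by showing that θ holds in every model 𝒮(ℬ′,Y′) of T_R ∪ Th_Π₁(𝒰_n).

Every finite substructure of such a model embeds in 𝒰_n. Hence every finite substructure of ℬ′ embeds in ℬ_n, by a map fixing any prescribed initial segment 0, …, k. In particular, n has no token in ℬ′. By (18a), X₀ = I(n) in ℬ′, every other standard number has a token, and 0 ∈ Y′. By (17c), Y′ includes N∖{1,2}.

On the support of ā, let j send each number to itself and each t_m to the token of m in ℬ′. An embedding that fixes m must send that token to t_m, so (16a) holds. Since ā lies in Ω, its first points lie over N∖{1,2}, so (16b) holds. Thus j(ā) satisfies Λ(σ,θ) in 𝒮(ℬ′,Y′), and θ is true there by (14a). ∎

Suppose that p = (σ,θ,ā) fits n. By the lemma, some extension ā′ of ā satisfies in 𝒰_n an extension σ′ of σ on which Ψ is defined and differs from θ. Using A, search for such a pair. Let b(p,n) be the largest of n and the numbers m such that m or t_m is in the support of ā′. Define

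F(k) = max({k+1} ∪ {b(p,n) : p is among the first k positions, n ∈ R, n ≤ k, p fits n}).

This function is total, A-computable and nondecreasing.

Let z be a path, and let nᵢ be its initial segment of length i. By (14b), there is a position p = (σ,θ,ā) such that ā satisfies Λ(σ,θ) in 𝒰_z. For all large i, p fits nᵢ and is among the first nᵢ positions.

For such i we claim that nᵢ₊₁ ≤ b(p,nᵢ). Otherwise I(z) and I(nᵢ) agree up to b(p,nᵢ). The tuple ā′ found in the search then embeds in 𝒰_z. The embedding is the identity, except that the points (1,0) and (2,0) move slightly upward. It fixes ā, which contains neither point. So an extension of ā satisfies σ′ in 𝒰_z, contrary to the choice of p.

Hence nᵢ₊₁ ≤ F(nᵢ) for all large i. Writing Fⁱ for the ith iterate, there is a constant c with nᵢ ≤ Fⁱ(c) for all large i. Since Fⁱ(0) ≥ i, for large i we have

z(i) < nᵢ₊₁ ≤ Fⁱ⁺¹(c) ≤ F²ⁱ⁺¹(0).

So the A-computable function i ↦ F²ⁱ⁺¹(0) dominates every path through R. ∎

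### 6.6. Proof of Theorem (12)

The set is Π¹₁ by the last remark of Section 6.3. It is Π¹₁-complete to decide whether a primitive recursive tree R has no path. We effectively construct a sentence τ_R whose problem is solvable exactly in that case.

By the theorem that r.e. relations are effectively Diophantine (Matiyasevich, 1993), we can find an existential formula β(u,v) that defines in N the negation of "u and v belong to R and one extends the other." Let T₀ say that the base is a model of PA⁻ with no tokens, and that

∀u ∀v (X(u) ∧ X(v) → ¬β(u,v)).

The models of T₀ are closed under unions of chains. In each of them, X₀ consists of pairwise comparable members of R, because existential truths about N persist in extensions.

For i = 0, 1, 2, write Yᵢ(u) for Y(3u+i). In PA⁻, distinct pairs (u,i) give distinct numbers 3u+i.

(20) The sentence τ_R says that the structure is 𝒮(ℬ,Y) with ℬ ⊨ T₀, and that for all u and for i = 1, 2:

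- (a) Y₀(0), and Y₀(u) → Y₀(u+1);
- (b) Y₀(u) → Y₁(u) ∨ Y₂(u);
- (c) X(u) → Yᵢ(u), and Yᵢ(u+1) → Yᵢ(u).

Suppose that R has no path. In any model X₀ is then finite, so some k ∈ N exceeds all its members. By (a) and (b), Yᵢ(k) holds for i = 1 or i = 2. Let Y′ contain all numbers except those 3m+i with m ∈ N and m ≥ k. Then 𝒮(ℬ,Y′) satisfies τ_R, has the same existential theory, and falsifies Yᵢ(k). So Yᵢ(k) is acceptable.

Consequently the claims "X₀ lies below k, and these variables name 0, …, 3k+i and the first point over 3k+i," paired with the hypotheses Yᵢ(k), give an adequate family of certificates. The problem is solvable by (13).

Now suppose that R has a path z. The standard numbers with X = I(z) satisfy T₀. Extend them to a countable existentially closed model ℬ of T₀, which is possible by closure under chains. Let

Y = {3m : m ∈ N} ∪ {3u+i : i ∈ {1,2}, and u+m ∈ X for some m ∈ N}.

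Since I(z) is unbounded in N, the structure 𝒮 = 𝒮(ℬ,Y) satisfies τ_R.

Let 𝒱 be any model of {τ_R} ∪ Th_Σ₁(𝒮). By compactness, 𝒮 embeds in a countable elementary extension 𝒮(ℬ′,Y′) of 𝒱. We may thus assume that ℬ ⊆ ℬ′. Clauses (20a) and (20c) force Y ⊆ Y′, so the inclusion map satisfies (16b). It satisfies (16a) because ℬ is existentially closed. Hence every Σ₂ sentence true in 𝒮 holds in 𝒮(ℬ′,Y′), and therefore in 𝒱.

So every Σ₂ truth of 𝒮 follows from τ_R and Th_Σ₁(𝒮). By (14c), the problem is unsolvable. ∎

## 7. Conclusion

OSW's machine relies on a special feature of existential truths. When a hypothesis follows from them, finitely many observations reveal the fact. When a hypothesis follows from true universal laws, no observation need reveal it, and the scientist must decide how long to wait for a counterexample to those laws. Theorem (9b) shows that waiting long enough is all that is required. Theorem (6) and Corollary (7) show that no hyperarithmetic schedule of waiting serves for all single axioms.

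Our axioms use several relation symbols and several quantifier alternations. We do not know whether the same bounds hold for ∃∀ axioms about one binary relation, the form of OSW's own example of an extendable theory.
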